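# Robust Markov Decision Processes without Rectangularity: The Sample Complexity of Every Coupled Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the sample complexity of a robust Markov decision process (MDP) depends on the coupling of its uncertainty across states. The nominal kernel is sampled from a generative model, and each state is perturbed within a $\chi^2$ or KL ball. The vector of radii ranges over an arbitrary closed, downward closed set $\mathcal B$. Rectangular models are the case where $\mathcal B$ is a box.

We introduce a one-sided covering entropy $\kappa(\mathcal B)$ and prove that, with $S$ states, $A$ actions and uniform sampling, the sample complexity is $\widetilde\Theta(SA(1+\kappa(\mathcal B)))$ for every $\mathcal B$. This holds up to logarithms, factors depending on the accuracy, horizon and radius, and a polynomial change in the scale of $\kappa$. The lower bound uses three states without uncertainty.

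The learned policy has memory, and memory is necessary. For every fixed non-rectangular coupling, even one between two states, learning a stationary policy needs $\Omega(S^2A/\log S)$ samples, while $\widetilde O(SA)$ suffice with memory.

## 1 Introduction

A policy trained in one environment is often deployed in another. Robust MDPs [6, 12] address this by maximizing the worst-case return over an uncertainty set around a nominal transition kernel. Since that kernel must be estimated, one wants to know how much data a robust policy requires.

Yang, Zhang and Zhang [21] gave polynomial bounds for divergence balls under the $(s,a)$-rectangular and $s$-rectangular assumptions. Their bounds are larger in the second case, where the actions at a state share one divergence budget. This raises the question of what sharing a budget costs statistically. Later work reduced the dependence on the number of states from $S^2$ to $S$ [9, 15], so a rectangular robust MDP can be solved without learning its kernel.

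Rectangularity lets every state take its worst perturbation at once. Less conservative models share a budget across states, for example by allowing only $k$ states to deviate [10]. Such models have no robust Bellman equation on the state space in general, and the known linear bounds rely on that equation. We answer two questions: (a) Which property of a coupling determines its sample complexity? (b) Is rectangularity necessary for a sample size linear in $S$?

### 1.1 Contributions

We describe a coupling by the set $\mathcal B$ of admissible budget vectors. Its *coupling entropy* $\kappa$ is the logarithm of the number of budgets needed to approximately dominate all others (Definition 2.1). The main conclusions are these.

- (a) For every $\mathcal B$, $\widetilde O(1+\kappa)$ samples per state-action pair suffice (Theorem 3.1). No convexity, symmetry or minimum transition probability is assumed.
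- (b) For every $\mathcal B$ with three unperturbed states, $\widetilde\Omega(\kappa)$ samples per pair are necessary (Theorem 3.2). This bound holds for each budget set individually.
- (c) If the output must be stationary, a coupling on a fixed set of states admits linear sample complexity exactly when it is rectangular (Theorem 3.3).

| Budget set | Coupling entropy | Total samples, with memory |
|---|---|---|
| A box (rectangular) | $0$ | $\widetilde O(SA)$ |
| A union of $M$ boxes | $\le\log M$ | $\widetilde O(SA(1+\log M))$ |
| One budget shared by all states | $O(\log S)$ | $\widetilde O(SA)$ |
| $k$ budgets, each shared by a separate group of at least two states | $\widetilde\Theta(k)$ | $\widetilde\Theta(SAk)$ |
| Any $k$ out of at least $2k$ states may deviate | $\widetilde\Theta(k)$ | $\widetilde\Theta(SAk)$ |

*Table 1: Consequences of Theorems 3.1 and 3.2 under uniform sampling, at fixed discount, radius and sufficiently small accuracy. Tildes hide powers of $\log(SA)$.*

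The cost is not monotone in the amount of sharing. Separate budgets and one global budget both cost $\widetilde O(SA)$, whereas sharing within pairs of states costs $\widetilde\Theta(S^2A)$.

### 1.2 Related Work

**Sample complexity of robust MDPs.** The bounds of [13, 21] are quadratic in $S$. Shi et al. [15] obtain linear bounds for $(s,a)$-rectangular total variation and $\chi^2$ sets, building on the leave-one-out method of [1]. Linear bounds for $s$-rectangular divergence sets, which depend on a minimum transition probability, appear in [9]. Sharper KL results appear in [18]. These works assume rectangularity, and within that class they track the accuracy and horizon far more sharply than we do.

**Non-rectangular robust MDPs.** Planning with coupled sets is NP-hard and may require memory [10, 19]. Li, Kuhn and Sutter [7] develop policy gradient methods. Grand-Clément, Si and Wang [4] show that rectangularity is necessary for dynamic programming in full generality. These are results about planning with a given set. We know of no earlier characterization of the sample complexity for a general class of coupled sets.

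**Techniques.** Lemma 2.2 combines the multiplicative weights mechanism [5] with the description-length argument of adaptive data analysis [3]. Lemma 2.1 truncates likelihood ratios as in Li [8]. The entropy argument in Theorem 3.2 is a version of the pinning lemma [11, 14], and Theorem 3.3 uses moment matching [16, 20]. The definition of $\kappa$ resembles the representations of concept classes in [2].

## 2 Preliminaries

**Markov Decision Processes.** The state and action spaces $\mathcal S,\mathcal A$ have sizes $S,A\ge2$. The reward $R:\mathcal S\times\mathcal A\to[0,1]$, discount $\gamma\in(0,1)$ and initial distribution $\mu$ are known. The nominal kernel $P^*$ is unknown. Put $H=1/(1-\gamma)$.

Let $\Pi$ be the stationary randomized policies and $\Pi_{\rm H}$ the history-dependent randomized policies. The discounted return of $\pi$ under a kernel $Q$ is $V^\pi_Q(\mu)$.

We write $p[g]=\sum_sp(s)g(s)$, and $p\ell$ for a pointwise product. Total variation distance is $\mathrm{TV}$. The symbols $C$ and $c_0$ denote positive universal constants.

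**Robust Markov Decision Processes.** Let $f(t)=(t-1)^2$ or $f(t)=t\log t-t+1$. Set $D(q\|p)=p[f(q/p)]$ if $q\ll p$, and $D(q\|p)=\infty$ otherwise. Both divergences satisfy $\mathrm{TV}\le\sqrt D$. The cost of perturbing state $s$ is either

$$D_s(Q\|P)=\max_aD(Q_{s,a}\|P_{s,a})\qquad\text{or}\qquad D_s(Q\|P)=\sum_aD(Q_{s,a}\|P_{s,a}).$$

All results hold for both choices.

**Assumption 2.1 (Budget set).** The known set $\mathcal B\subseteq[0,1]^{\mathcal S}$ is nonempty and closed, and $0\le b'\le b\in\mathcal B$ implies $b'\in\mathcal B$.

For a radius $\rho>0$, define

$$\mathcal U(P)=\{Q:\ \exists b\in\mathcal B\ \ \forall s,\ D_s(Q\|P)\le\rho b_s\},\qquad V_r^\pi(\mu)=\inf_{Q\in\mathcal U(P^*)}V^\pi_Q(\mu).$$

We call $\mathcal B$ a *box* if it has a greatest element. A state $s$ is *trusted* if $b_s=0$ for all $b\in\mathcal B$. The box $[0,1]^{\mathcal S}$ gives the two rectangular models of [21], except that their $s$-rectangular radius is our $\rho/A$.

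**Remark 2.1.** We omit $L_1$ balls. Under the constraint $q\ll p$, even one robust expectation over such a ball has no distribution-free sample bound [8].

**Performance gap.** We use the criterion of [21],

$$\mathrm{Gap}_\mu(\widehat\pi)=\sup_{\pi\in\Pi}V_r^\pi(\mu)-V_r^{\widehat\pi}(\mu),$$

and allow $\widehat\pi\in\Pi_{\rm H}$ unless stated otherwise. A learner is *$\varepsilon$-accurate* if this gap is at most $\varepsilon$ with probability at least $7/8$, for every $(P^*,R,\mu)$. Under *uniform sampling* it draws $n$ independent next states from each pair. Under *adaptive sampling* it chooses pairs sequentially and draws at most $N$ samples in total.

Our upper bound meets a stronger criterion. Let nature fix $b\in\mathcal B$ and then, at each history ending in a state $s$, choose new rows $(Q_a)_{a\in\mathcal A}$ of cost at most $\rho b_s$. Write $\underline V^\pi(\mu)$ for the resulting worst-case return. Then $\underline V^\pi\le V_r^\pi$. Equality holds for stationary $\pi$, because each fixed $b$ defines an $s$-rectangular set [6, 19]. Hence

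$$\mathrm{Gap}_\mu(\widehat\pi)\le\sup_{\pi\in\Pi_{\rm H}}\underline V^\pi(\mu)-\underline V^{\widehat\pi}(\mu).\tag{1}$$

**Definition 2.1 (Coupling entropy).** Let $\alpha\in(0,1)$. A set $\mathcal C\subseteq\mathcal B$ is an *$\alpha$-cover* if, for every $b\in\mathcal B$ and every distribution $p$ on $\mathcal S$, some $c\in\mathcal C$ satisfies

$$\sum_sp(s)(b_s-c_s)_+\le\alpha .$$

We let $\kappa(\mathcal B,\alpha)$ be the logarithm of the smallest size of an $\alpha$-cover.

**Proposition 2.1 (Examples).**

- (a) If at most $m$ states are not trusted, then $\kappa(\mathcal B,\alpha)\le m\log(1+1/\alpha)$.
- (b) If $\mathcal B$ is a union of $M$ boxes, then $\kappa(\mathcal B,\alpha)\le\log M$.
- (c) If $\|b\|_1\le k$ on $\mathcal B$, then $\kappa(\mathcal B,\alpha)\le(k/\alpha)\log(S+1)$.
- (d) Suppose $\|b\|_1\le k$ on $\mathcal B$. Suppose also that there are $k$ disjoint pairs of states such that $\mathcal B$ contains the indicator of every set formed by one state from each pair. Then $\kappa(\mathcal B,1/4)\ge k/8$.

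**Two tools.** For $\varepsilon\in(0,1]$, put

$$T=\Big\lceil H\log\frac{4H}\varepsilon\Big\rceil,\qquad \xi=\frac{\varepsilon}{20HT},\qquad \zeta=\frac{\xi^3}{1+2\rho},\qquad \tau=\frac\zeta{\Lambda^2},\tag{2}$$

where $\Lambda=2+\rho/\xi$ for $\chi^2$ and $\Lambda=e^{1+\rho/\xi}$ for KL. None of these depends on $S$, $A$ or $\mathcal B$.

The first lemma moves a perturbation to a new center without increasing its cost, so it respects every budget set.

**Lemma 2.1.** Let $p,q$ be distributions on a finite set with $D(q\|p)\le\rho$. There is a function $\ell$ with values in $[\xi,\Lambda]$ such that $p[\ell]=1$, $\mathrm{TV}(q,p\ell)\le2\xi$, and the following hold for every distribution $p'$, with $q'=p'\ell/p'[\ell]$.

- (a) If $|p'[\ell]-1|\le\zeta$ and $p'[f(\ell)]\le p[f(\ell)]+\zeta$, then $D(q'\|p')\le D(q\|p)$.
- (b) If $\mathrm{TV}(p,p')\le\tau$, then $D(q'\|p')\le D(q\|p)$ and $\mathrm{TV}(q,q')\le4\xi$.

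The second lemma replaces leave-one-out analysis. A *test rule* assigns to each kernel $\widetilde P$ and each pair $(s,a)$ a list of at most $K$ functions $g:\mathcal S\to[0,1]$. The lists may depend on the whole kernel in any way.

**Lemma 2.2.** Fix a test rule and $\delta\in(0,1/2)$. If $n\ge C\tau^{-4}\log S\,\log\frac{SAK}{\tau\delta}$, there is an algorithm that returns a kernel $\widetilde P$ such that, with probability at least $1-\delta$,

$$|P^*_{s,a}[g]-\widetilde P_{s,a}[g]|\le\tau$$

for every $(s,a)$ and every $g$ in the list assigned to $\widetilde P$ itself.

## 3 Non-asymptotic Results

The characterization rests on four steps.

- We replace $\mathcal B$ by a cover of size $e^\kappa$. This changes the value of every policy only slightly.
- For any candidate kernel, a minimax theorem gives a policy and a mixed strategy of nature. Their near-optimality under $P^*$ can be checked by $\exp(\widetilde O(1+\kappa))$ linear tests per row.
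- Lemma 2.2 finds a kernel that passes its own tests.
- Conversely, from any accurate learner using $n$ samples per pair, we construct a cover of size $\exp(\widetilde O(1+n))$.

### 3.1 Results with history-dependent policies

**Theorem 3.1 (Upper bound).** Let $\mathcal B$ be any budget set, $\varepsilon\in(0,1]$, $\delta\in(0,1/2)$ and $\alpha=\xi^2/(1+\rho)$. If

$$n\ge C\tau^{-5}\big(1+\kappa(\mathcal B,\alpha)\big)\log^2\frac{SA}\delta,$$

then there is a learner with uniform sampling that returns $\widehat\pi\in\Pi_{\rm H}$ for which, with probability at least $1-\delta$, both sides of (1) are at most $\varepsilon$.

For $\chi^2$, the factor $\tau^{-5}$ is polynomial in $H$, $1/\varepsilon$ and $1+\rho$. For KL it is exponential in $\rho HT/\varepsilon$. Without a minimum transition probability, exponential dependence on $\rho/\varepsilon$ already occurs for one KL-robust expectation [8].

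We can also run the learner for each initial state with confidence $\delta/S$, and let the policy remember where it started. This gives accuracy from all initial states simultaneously.

### 3.2 Lower Bound

**Theorem 3.2 (Lower bound for every budget set).** There is $c_\rho>0$, depending only on $\rho$, with the following property. Let $\mathcal B$ be any budget set with at least $r+2$ trusted states, where $r\ge1$. Let $\alpha\in(0,1)$ and $\varepsilon\le c_\rho\gamma^2\alpha^5$, and put

$$n_0=\frac{c_\rho\,\alpha^{12}\,\kappa(\mathcal B,\alpha)}{\log^2(S/\alpha)}-1 .$$

- (a) Every $\varepsilon$-accurate learner with uniform sampling has $n\ge n_0$.
- (b) Suppose an adaptive learner has, on every instance and with probability at least $7/8$, gap at most $\varepsilon$ from all initial states. Then $N\ge rn_0$.

Adding trusted states does not change $\kappa$. Thus (a) applies to every coupling once three states are appended. The change of scale between the two theorems disappears in the following immediate consequence.

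**Corollary 3.1 (Characterization).** Fix $f,\gamma,\rho$. Consider budget sets $\mathcal B_S$ on $S\to\infty$ states, each with at least three trusted states, and with $A$ at most polynomial in $S$. For any function $F(S)\ge1$, the following are equivalent.

- (i) For every fixed $\varepsilon$, an $\varepsilon$-accurate learner exists that uses $\widetilde O(SA\,F(S))$ uniform samples.
- (ii) For every fixed $\alpha$, $\kappa(\mathcal B_S,\alpha)=\widetilde O(F(S))$.

### 3.3 Results with stationary policies

**Theorem 3.3.** Suppose the learner must return a policy in $\Pi$.

- (a) If $\mathcal B$ is a box, Theorem 3.1 still holds, with $\kappa=0$.
- (b) For every $\mathcal B$, the empirical optimal stationary robust policy has gap at most $\varepsilon$ with probability at least $1-\delta$ once $n\ge C\tau^{-2}(S+\log(SA/\delta))$.
- (c) Let $\mathcal B_0$ be a budget set on a finite set $X$ that is not a box. Extend it to $\mathcal S\supset X$ by trusting all other states. There are $\varepsilon_0=\varepsilon_0(\mathcal B_0,f,\rho)>0$ and $S_0=S_0(|X|)$ such that, for $S\ge S_0$, every $\varepsilon$-accurate learner needs

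$$n\ge\frac{c_0S}{\log S}\quad\text{under uniform sampling, if }\varepsilon\le\varepsilon_0\gamma^{13},$$

$$N\ge\frac{c_0S^2A}{\log S}\quad\text{under adaptive sampling, if }\varepsilon\le\varepsilon_0\gamma^{7+\log_AS}.$$

The last accuracy threshold is a constant when $H\ge\max\{2,\log_AS\}$.

In (c), the coupling entropy does not grow with $S$, by Proposition 2.1(a). So a policy with memory matches the best stationary policy after $\widetilde O(SA)$ samples. Finding a stationary policy that is equally good takes almost $S$ times as many. This happens as soon as two states share a budget.

## 4 Discussion

We have shown that one quantity, the coupling entropy, governs the statistical cost of sharing divergence budgets across states. Rectangularity is unnecessary for linear sample complexity if the policy may use memory. For stationary policies it is necessary, in the sense of Theorem 3.3.

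Several questions remain. First, our powers of $\varepsilon$ and $H$ are large and do not match. Second, the learner of Theorem 3.1 is not computationally efficient. Third, with memory and adaptive sampling, our bounds for accuracy from all initial states differ by a factor of $A$ even when half the states are trusted. Finally, (1) compares with history-dependent policies only when nature may vary its rows over time. We do not prove an upper bound for competing with $\sup_{\pi\in\Pi_{\rm H}}V_r^\pi$, where nature uses one fixed kernel.

# Appendix

## A Proofs of Section 2

**Proof of Proposition 2.1.** Rounding each coordinate of each $b\in\mathcal B$ down to a multiple of $\alpha$ gives an $\alpha$-cover. It has at most $(1+1/\alpha)^m$ elements in (a). In (c), each element is a sum of at most $k/\alpha$ unit vectors scaled by $\alpha$, so there are at most $(S+1)^{k/\alpha}$. For (b), take the greatest element of each box.

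For (d), form a set $F$ by choosing one state from each pair uniformly and independently. Let $b=\mathbf 1_F$ and let $p$ be uniform on $F$. A fixed $c\in\mathcal B$ works for $(b,p)$ only if $\sum_{s\in F}c_s\ge3k/4$. This sum has mean at most $k/2$, so by Hoeffding's inequality the event has probability at most $e^{-k/8}$. A cover therefore has at least $e^{k/8}$ elements. ∎

**Proof of Lemma 2.1.** Let $d=D(q\|p)$. If $d\le\xi^2$, take $\ell=1$. Then $\mathrm{TV}(q,p)\le\xi$ and $q'=p'$, and all claims follow.

Suppose $d>\xi^2$. Put $L=q/p$, with $L=1$ where $p=0$. The choice of $\Lambda$ gives $(L-\Lambda)_+\le\xi f(L)/\rho$ for both divergences. Hence $m:=p[(L-\Lambda)_+]\le\xi$. Define

$$L'=\min(L,\Lambda)+\frac{m\,(1-L)_+}{p[(1-L)_+]},\qquad \ell=(1-\xi)L'+\xi .$$

Since $p[(1-L)_+]=p[(L-1)_+]\ge m$, the function $L'$ lies pointwise between $1$ and $L$. So $f(L')\le f(L)$. We also have $p[\ell]=1$, $\xi\le\ell\le\Lambda$ and $\mathrm{TV}(q,p\ell)\le m+\xi\le2\xi$. By convexity,

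$$p[f(\ell)]\le(1-\xi)d\le d-\xi^3 .$$

For (a), let $z=p'[\ell]$. For $\chi^2$, we have $z^2D(q'\|p')=\mathrm{Var}_{p'}(\ell)\le p'[f(\ell)]$. For KL, we have $zD(q'\|p')=p'[f(\ell)]-f(z)\le p'[f(\ell)]$. In both cases

$$D(q'\|p')\le\frac{d-\xi^3+\zeta}{1-2\zeta}\le d,$$

because $\zeta(1+2d)\le\xi^3$.

For (b), both $\ell$ and $f(\ell)$ take values in $[0,\Lambda^2]$, so (a) applies. Let $g$ have values in $[0,1]$. The successive differences between $q[g]$, $p[\ell g]$, $p'[\ell g]$ and $q'[g]$ are at most $2\xi$, $\zeta$ and $\zeta$ in absolute value. Their sum is at most $4\xi$. ∎

**Proof of Lemma 2.2.** Add $1-g$ to each list for every $g$ in it. Fix an order on the triples $(s,a,\text{test index})$. Let $\widehat P$ be the empirical kernel, and start with every row of $\widetilde P$ uniform.

In each round, compute the lists of the current $\widetilde P$ and find the first triple with $\widehat P_{s,a}[g]-\widetilde P_{s,a}[g]>\tau/2$. If there is none, stop. Otherwise multiply $\widetilde P_{s,a}$ by $e^{2\tau g}$ and normalize.

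By Hoeffding's lemma, this update lowers $\mathrm{KL}(\widehat P_{s,a}\|\widetilde P_{s,a})$ by

$$2\tau\widehat P_{s,a}[g]-\log\widetilde P_{s,a}[e^{2\tau g}]\ge2\tau\big(\widehat P_{s,a}[g]-\widetilde P_{s,a}[g]\big)-\frac{\tau^2}2>\frac{\tau^2}2 .$$

The divergence starts at no more than $\log S$. So each row is updated at most $M=\lceil2\tau^{-2}\log S\rceil$ times, and there are at most $SAM$ updates in all.

Fix a row $(s,a)$ and condition on the samples of all other rows. Record the round and the test index of each update of this row. This record determines the whole run. Indeed, in an unrecorded round the algorithm updates the first violated triple among the other rows, or stops if there is none.

Thus the output belongs to a set of at most $(1+2KSAM)^M$ kernels that does not depend on the samples of row $(s,a)$. By Hoeffding's inequality, the probability that $P^*_{s,a}[g]-\widehat P_{s,a}[g]>\tau/2$ for some test of some kernel in this set is at most

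$$2K(1+2KSAM)^Me^{-n\tau^2/2}\le\frac{\delta}{SA}.$$

Take a union bound over rows and apply the stopping condition to $g$ and $1-g$. ∎

## B Proofs of Section 3

### B.1 Proof of Theorem 3.1

Write $P=P^*$ and let $\mathcal C$ be a smallest $\alpha$-cover. A *strategy* $\sigma$ of nature specifies a row $Q_{h,a}$ for each history $h=(s_0,a_0,\dots,s_t)$ with $t<T$ and each action $a$. It has *budget $b$ around $P$* if, at every $h$ ending in $s$, the rows $(Q_{h,a})_a$ have cost at most $\rho b_s$ relative to $P$.

Let $J(\pi,\sigma)\in[0,H]$ be the expected discounted reward of the first $T$ steps. Let $J_P(\pi,b)$ be its minimum over strategies with budget $b$ around $P$. For a set of budgets, take the infimum over its elements. Since $\gamma^TH\le\varepsilon/4$,

$$J_P(\pi,\mathcal B)\le\underline V^\pi(\mu)\le J_P(\pi,\mathcal B)+\varepsilon/4 .\tag{3}$$

Coupling two trajectories until they first differ gives

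$$|J(\pi,\sigma)-J(\pi,\sigma')|\le H\,\mathbb E_{\pi,\sigma}\sum_{t<T}\mathrm{TV}(Q_{h_t,a_t},Q'_{h_t,a_t}).\tag{4}$$

**Step 1: Passing to the cover.** We claim that for every $\pi$,

$$J_P(\pi,\mathcal B)\ge J_P(\pi,\mathcal C)-\xi HT.\tag{5}$$

Let $\sigma$ have budget $b\in\mathcal B$. Put $p(s)=T^{-1}\sum_{t<T}\mathbb P_{\pi,\sigma}(s_t=s)$, and choose $c\in\mathcal C$ with $p[(b-c)_+]\le\alpha$.

At histories ending in $s$, replace each row $Q$ by $Q'=\theta_sQ+(1-\theta_s)P_{s,a}$. Here $\theta_s=\min(1,c_s/b_s)$, with $\theta_s=1$ if $b_s=0$. By convexity the new strategy has budget $c$. Moreover,

$$\mathrm{TV}(Q,Q')\le(1-\theta_s)\sqrt{\rho b_s}\le\sqrt{\rho(b_s-c_s)_+}.$$

By (4) and Jensen's inequality, the return changes by at most $HT\sqrt{\rho\alpha}\le\xi HT$. This proves (5).

**Step 2: A saddle point.** Fix a candidate kernel $\widetilde P$. We use the sequence form [17]. For a history $h$, let $x_\pi(h)$ be the product of the action probabilities along $h$. Let $y_\sigma(h)$ be $\mu(s_0)$ times the product of the transition probabilities. Then $J$ is bilinear in $(x_\pi,y_\sigma)$.

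The vectors $y_\sigma$ with a fixed budget $c$ around $\widetilde P$ form a compact convex set. To realize $\theta y_\sigma+(1-\theta)y_{\sigma'}$, mix the two tuples of rows at $h$ with weights proportional to $\theta y_\sigma(h)$ and $(1-\theta)y_{\sigma'}(h)$. These weights do not depend on the next action, so convexity of the cost preserves the budget. The vectors $x_\pi$ form a compact convex set by the same mixing argument.

Apply the minimax theorem, with nature ranging over the convex hull of the sets belonging to $c\in\mathcal C$. We obtain a distribution $w$ on $\mathcal C$ and strategies $\sigma^c$ with budget $c$ around $\widetilde P$ such that

$$\widetilde J:=\max_\pi J_{\widetilde P}(\pi,\mathcal C)=\max_\pi\sum_cw_cJ(\pi,\sigma^c).\tag{6}$$

Choose any $\widetilde\pi$ with $J_{\widetilde P}(\widetilde\pi,\mathcal C)\ge\widetilde J-\varepsilon/4$. Fix all these choices as functions of $\widetilde P$.

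**Step 3: The tests.** Let $\widetilde v^c(h)\in[0,H]$ be the worst-case remaining value of $\widetilde\pi$ with budget $c$ around $\widetilde P$. It is zero at time $T$. For earlier $h$ ending in $s$,

$$\widetilde v^c(h)=\min_{(Q_a)_a}\sum_a\widetilde\pi(a|h)\big(R(s,a)+\gamma Q_a[\widetilde v^c(h,a,\cdot)]\big),\tag{7}$$

where the minimum is over tuples of cost at most $\rho c_s$ relative to $\widetilde P$.

Let $\ell^c_{h,a}$ be the function of Lemma 2.1 for the center $\widetilde P_{s,a}$ and the row of $\sigma^c$ at $(h,a)$. For $h=(s_0,a_0,\dots,s_t)$ with prefixes $h_i$, set

$$W(h)=\sum_cw_c\prod_{i<t}\ell^c_{h_i,a_i}(s_{i+1}),\qquad \bar\ell_{h,a}(s')=\frac{W(h,a,s')}{W(h)} .$$

Each $\bar\ell_{h,a}$ is a convex combination of the functions $\ell^c_{h,a}$. The $w$-mixture of the strategies with rows $\widetilde P_{s,a}\ell^c_{h,a}$ generates the same trajectory laws as the strategy with rows $\widetilde P_{s,a}\bar\ell_{h,a}$. The optimal value against this strategy is given by

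$$U(h)=\max_a\big(R(s,a)+\gamma\widetilde P_{s,a}[\bar\ell_{h,a}\,U(h,a,\cdot)]\big)\in[0,H],$$

with $U=0$ at time $T$. By (4), (6) and Lemma 2.1,

$$\mu[U]\le\widetilde J+2\xi HT.\tag{8}$$

For every $c\in\mathcal C$ and every $h$ ending in $s$, put the following tests on the list of $(s,a)$:

- (i) the indicators of all unions of level sets of $s'\mapsto\lfloor\widetilde v^c(h,a,s')/(\xi H)\rfloor$;
- (ii) $\ell^c_{h,a}/\Lambda^2$ and $f(\ell^c_{h,a})/\Lambda^2$;
- (iii) $\bar\ell_{h,a}U(h,a,\cdot)/(H\Lambda^2)$.

The length of a list satisfies $K\le|\mathcal C|(SA)^T(2^{1+1/\xi}+3)$, so

$$\log K\le\kappa(\mathcal B,\alpha)+T\log(SA)+1/\xi .$$

Since $T\le1/\xi\le\tau^{-1/3}$, the sample size in the theorem is enough for Lemma 2.2. The learner runs that algorithm and returns the policy $\widetilde\pi$ of its output $\widetilde P$, extended arbitrarily after time $T$. From now on, assume the conclusion of Lemma 2.2.

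**Step 4: The policy keeps its value.** Fix $c$, $h$, and rows $(Q_a)_a$ of cost at most $\rho c_s$ relative to $P$. For each $a$, push $P_{s,a}$, $\widetilde P_{s,a}$ and $Q_a$ forward to the level sets in (i). This does not increase divergences. By (i), the images of the two centers are within $\tau$ in total variation.

Apply Lemma 2.1(b) to the images. Lift the resulting distribution to $\mathcal S$ in proportion to $\widetilde P_{s,a}$ within each level set, which preserves its divergence. We obtain a row $\widetilde Q_a$ with

$$D(\widetilde Q_a\|\widetilde P_{s,a})\le D(Q_a\|P_{s,a}),\qquad Q_a[\widetilde v^c(h,a,\cdot)]\ge\widetilde Q_a[\widetilde v^c(h,a,\cdot)]-5\xi H .$$

Here $4\xi H$ comes from the lemma and $\xi H$ from rounding. The tuple $(\widetilde Q_a)_a$ is feasible in (7). Backward induction therefore gives $J_P(\widetilde\pi,c)\ge J_{\widetilde P}(\widetilde\pi,c)-5\xi HT$. Together with (5),

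$$J_P(\widetilde\pi,\mathcal B)\ge\widetilde J-\varepsilon/4-6\xi HT.\tag{9}$$

**Step 5: No policy does much better.** Consider the strategy with rows $P_{s,a}\ell^c_{h,a}/P_{s,a}[\ell^c_{h,a}]$. By (ii) and Lemma 2.1(a), it has budget $c$ around $P$, and each denominator lies in $[1-\zeta,1+\zeta]$.

Under the $w$-mixture of these strategies, a history at time $t$ therefore has weight

$$y(h)\le\mu(s_0)\prod_{i<t}\frac{(P_{s_i,a_i}\bar\ell_{h_i,a_i})(s_{i+1})}{1-\zeta}.$$

Rewards are nonnegative. Hence $J_P(\pi,\mathcal B)\le\mu[U']$ for every $\pi$, where $U'=0$ at time $T$ and

$$U'(h)=\max_a\Big(R(s,a)+\frac\gamma{1-\zeta}P_{s,a}[\bar\ell_{h,a}\,U'(h,a,\cdot)]\Big).$$

Suppose $U'\le U+e$ at time $t+1$, with $e\ge0$. Tests (ii) and (iii) give, with subscripts omitted,

$$P[\bar\ell U']\le\widetilde P[\bar\ell U]+\zeta H+(1+\zeta)e .$$

Since $\widetilde P[\bar\ell U]\le H$, it follows that $U'\le U+e'$ at time $t$, where $e'+H=\frac{1+\zeta}{1-\zeta}(e+H)$. At time $0$ the error is at most $H(\exp(3\zeta T)-1)\le6\zeta HT\le\xi HT$. By (8),

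$$\sup_\pi J_P(\pi,\mathcal B)\le\widetilde J+3\xi HT.\tag{10}$$

By (3), (9) and (10), the right side of (1) is at most $\varepsilon/2+9\xi HT<\varepsilon$. ∎

### B.2 Proof of Theorem 3.2

Both lower bounds use the following component. A *gate of strength* $t\in[0,1]$ is a row with two outcomes, success and failure. Its nominal success probability is $\vartheta=\rho t/(1+\rho t)$ for $\chi^2$, and $\vartheta=1-\exp(-\rho t)$ for KL. Let $e(t,c)$ be the smallest success probability within divergence $\rho c$, and put $\lambda=\rho^2/(2+2\rho)^2$.

**Lemma B.1.** The function $e(t,\cdot)$ is continuous, vanishes for $c\ge t$, and satisfies $e(t,c)\ge\lambda(t-c)_+^2$.

*Proof.* The case $t=0$ is trivial. Otherwise let $d(q)$ be the divergence of $\mathrm{Bernoulli}(q)$ from $\mathrm{Bernoulli}(\vartheta)$. It decreases strictly and continuously on $[0,\vartheta]$ from $\rho t$ to $0$. This gives the first two claims.

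For $\chi^2$, we have $d(0)-d(q)\le2q/(1-\vartheta)\le2(1+\rho)q$. For KL, we have $d(0)-d(q)\le h_2(q)+\rho q$, where the binary entropy satisfies $h_2(q)\le2\sqrt q$. In both cases $\rho(t-c)\le(2+2\rho)\sqrt{e(t,c)}$. ∎

A deterministic row cannot be perturbed, by absolute continuity. In our constructions each untrusted state has at most one random row, so the two definitions of $D_s$ agree.

We first prove (a). Set aside three trusted states $o,+,-$, and let $X$ be the remaining states. If $X$ is empty there is nothing to prove. Put

$$\beta=\alpha/5,\qquad u=\lambda\beta^2/3,\qquad \eta=u\beta,\qquad \omega=\eta/2 .$$

We choose $c_\rho$ small enough that $\varepsilon\le\gamma^2\omega u$.

**Step 1: It suffices to cover half of a prior.** Let $G$ be the set of multiples of $\beta$ in $[0,1]$, and let $\mathcal Z=X\times G$. Let $\Theta$ consist of the pairs $(b,p)$ where $b\in\mathcal B$ has coordinates in $G$ and $p$ lies in a total variation $\beta$-net of the distributions on $X$. By the volume bound we may take $|\Theta|\le(1+1/\beta)^{2S}$.

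Say that $c\in\mathcal B$ *serves* $(b,p)$ if $p[(b-c)_+]\le3\beta$. A set that serves every pair in $\Theta$ is an $\alpha$-cover, since rounding $b$ and approximating $p$ each cost at most $\beta$. Put $M=\lceil32\eta^{-4}\log|\mathcal Z|\rceil$. We will prove the following.

*Claim.* For every distribution on $\Theta$, some set of at most $|\mathcal Z|^{M(n+1)}$ elements of $\mathcal B$ serves a random pair with probability at least $1/2$.

Apply the claim repeatedly to the uniform distribution on the pairs not yet served. After at most $1+\log_2|\Theta|$ rounds none is left. Hence

$$\kappa(\mathcal B,\alpha)\le M(n+1)\log|\mathcal Z|+\log(1+\log_2|\Theta|)\le C\eta^{-4}(n+1)\log^2(S/\alpha).\tag{11}$$

Since $\eta=\lambda\beta^3/3$, this gives (a).

**Step 2: Pinning.** Draw $(b,p)$ from the given distribution. Let $\nu_\star$ be the law of $(s,b_s)\in\mathcal Z$ when $s\sim p$. Given $(b,p)$, draw $Z_1,Z_2,\dots$ independently from $\nu_\star$.

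Let $\nu_j$ be the conditional law of $Z_{j+1}$ given $Z_{1:j}$, and let $\mathsf h_j$ be the corresponding conditional entropy. By exchangeability, $\mathsf h_j$ is nonincreasing in $[0,\log|\mathcal Z|]$. So some deterministic $k\le M(n+1)$ satisfies

$$\mathbb E\,\mathrm{KL}(\nu_{k+n+1}\|\nu_k)=\mathsf h_k-\mathsf h_{k+n+1}\le\frac{\log|\mathcal Z|}M\le\frac{\eta^4}{32}.$$

Write $\nu=\nu_k$. Let $g:\mathcal Z\to[0,1]$ be any function determined by $Z_{1:k+n}$ and independent randomness. Then

$$\begin{aligned}\mathbb E(\nu_\star[g]-\nu[g])^2&=\mathbb E\big[(g(Z_{k+n+1})-\nu[g])(g(Z_{k+n+2})-\nu[g])\big]\\&=\mathbb E\big[(g(Z_{k+n+1})-\nu[g])(\nu_{k+n+1}[g]-\nu[g])\big]\\&\le\mathbb E\,\mathrm{TV}(\nu_{k+n+1},\nu)\le\eta^2/8 .\end{aligned}$$

The last step uses Pinsker's and Jensen's inequalities. Therefore

$$\mathbb P\big(|\nu_\star[g]-\nu[g]|>\eta\big)\le1/8 .\tag{12}$$

**Step 3: The MDP.** Write the elements of $\mathcal Z$ as $(s,y)$, and let $\bar p$ be the $s$-marginal of $\nu$. Let $t_s$ be the largest element of $G$ with $\nu(y\ge t_s\mid s)\ge\beta$, and set $t_s=0$ if $\bar p(s)=0$. Define

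$$\Delta=\min_{c\in\mathcal B}\bar p[(t-c)_+],$$

and let $c^\circ$ be a minimizer. These objects depend only on $Z_{1:k}$, so $c^\circ$ takes at most $|\mathcal Z|^k$ values. We show that $c^\circ$ serves $(b,p)$ with probability at least $1/2$.

Put $p'(s)=p(s)\mathbf 1\{b_s\ge t_s\}$ and $P_o=(1-\omega)p'+\omega\bar p$. The MDP starts at $o$. Unlisted rewards are zero, and unlisted transitions go to the absorbing state $-$.

- At $o$, action 1 moves to $s\in X$ with probability $P_o(s)$.
- At $s\in X$, action 1 is a gate of strength $t_s$ whose success leads to $+$. Every other action has reward $\gamma u$.
- At $+$, every action has reward $1$.

A sample from $(o,1)$ can be simulated with one fresh $Z_j=(s,y)$. With probability $\omega$, return a draw from $\bar p$. Otherwise return $s$ if $y\ge t_s$, and return $-$ if not. All other rows are determined by $Z_{1:k}$. So the learner's output is a function of $Z_{1:k+n}$ and independent randomness, and it has gap at most $\varepsilon$ with probability at least $7/8$.

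**Step 4: Comparing values.** Playing action 1 at $o$ can only raise the value of a policy, so we assume that all policies do so. A policy is then described by its probabilities $\pi_s$ of entering the gates. Its robust value is $\gamma^2(uP_o(X)+\Phi(\pi))$, where

$$\Phi(\pi)=\min_{c\in\mathcal B}\sum_{s\in X}P_o(s)\,\pi_s\,\big(e(t_s,c_s)-u\big).$$

Take the stationary policy $\pi^\circ_s=\omega\bar p(s)/P_o(s)$, with $0/0=0$. By Lemma B.1 and Jensen's inequality,

$$\Phi(\pi^\circ)\ge\omega(\lambda\Delta^2-u).\tag{13}$$

For the learner's policy $\widehat\pi$, use the budget $c=b$. Since $p'(s)e(t_s,b_s)=0$ for every $s$, and $\omega\le1/2$,

$$\Phi(\widehat\pi)\le\omega\,\bar p[\widehat\pi]-\tfrac u2\,p'[\widehat\pi].$$

Let $g(s,y)=\widehat\pi_s\mathbf 1\{y\ge t_s\}$. Then $\nu_\star[g]=p'[\widehat\pi]$ and $\nu[g]\ge\beta\bar p[\widehat\pi]$. By (12), with probability at least $7/8$,

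$$\Phi(\widehat\pi)\le\big(\omega-\tfrac{u\beta}2\big)\bar p[\widehat\pi]+\tfrac{u\eta}2=\omega u .\tag{14}$$

If the learner succeeds and (14) holds, then (13) gives

$$\omega(\lambda\Delta^2-u)\le\omega u+\varepsilon/\gamma^2\le2\omega u .$$

This means $\Delta\le\beta$.

Now let $g'(s,y)=(y-c^\circ_s)_+$. Maximality of $t_s$ gives $\nu(y>t_s)\le\beta$, so $\nu[g']\le\beta+\Delta$. Apply (12) to $g'$. Outside three events of probability at most $1/8$ each,

$$p[(b-c^\circ)_+]=\nu_\star[g']\le2\beta+\eta\le3\beta .$$

This proves the claim, with probability $5/8$ in place of $1/2$.

**Step 5: Adaptive sampling.** For (b), set aside $r$ copies of $o$ and put $n=\lceil8N/r\rceil$. Assign $(b,p)$ to a uniformly random copy. Assign to the other copies independent draws from the posterior given $Z_{1:k}$.

Given $Z_{1:k}$, the $r$ hidden pairs are independent and identically distributed. So the run is independent of which copy was selected. That copy receives at most $N/r$ samples in expectation, and more than $n$ with probability at most $1/8$. In that event, stop the simulation and output an arbitrary policy.

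The output again depends only on $Z_{1:k+n}$ and independent randomness. Apply Step 4 with the selected copy as initial state. There are now four exceptional events of probability at most $1/8$, so the claim holds. Then (11) and $n+1\le8(N/r+1)$ give (b). ∎

### B.3 Proof of Theorem 3.3

**Part (a).** In Section B.1 take $\mathcal C=\{\bar b\}$, where $\bar b$ is the greatest element of $\mathcal B$. Let $\mathcal T$ be the robust Bellman optimality operator for $\widetilde P$ and $\bar b$. Let $V$ be its fixed point, and let $\widetilde\pi$ be a stationary greedy policy for $V$.

Backward induction gives $\widetilde J\le\mu[\mathcal T^T0]\le\mu[V]$. Also $J_{\widetilde P}(\widetilde\pi,\bar b)\ge\mu[V]-\gamma^TH$. So $\widetilde\pi$ is an allowed choice in Step 2.

**Part (b).** By Hoeffding's inequality and a union bound over subsets of $\mathcal S$, all empirical rows are within $\tau$ of the true rows in total variation, with probability at least $1-\delta$. By Lemma 2.1(b), each kernel in $\mathcal U(P^*)$ is then within $4\xi$, row by row, of a kernel in $\mathcal U(\widehat P)$, and conversely. So the true and empirical robust values of each policy differ by at most $4\xi H^2$. The gap is at most $8\xi H^2\le\varepsilon$.

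**Part (c).** We need the following version of a known lower bound [16, 20]. We include a proof.

**Lemma B.2.** For all sufficiently large $m$, there are an integer $k\ge c_0m/\log m$ and two priors on distributions $p$ over $[m]$ with these properties.

- Under the first prior, $p$ is always within $1/4$ of uniform in total variation.
- Under the second prior, $p$ always has support size at most $m/10$.
- The two marginal laws of $k$ independent samples from $p$ are within $1/20$ in total variation.

*Proof.* Put $L=\lceil2\log m\rceil$ and $M=5000L^2$. Let $E_L\le1/2$ be the error of the best uniform approximation of $1/z$ on $[1,M]$ by a polynomial of degree $L$. That polynomial is bounded by $3/2$. By the Markov brothers' inequality, its derivative is bounded by $3L^2/(M-1)$. Comparing its values at $1$ and $40$ gives

$$2E_L\ge\frac{39}{40}-\frac{117L^2}{M-1}\ge0.95 .$$

By Hahn–Banach duality (see [20]), there are random variables $Y_0,Y_1$ in $[1,M]$ with equal first $L$ moments and $\mathbb E[1/Y_0]-\mathbb E[1/Y_1]=2E_L$.

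Let $W_i$ have law $z^{-1}\mathbb P(Y_i\in dz)$ on $[1,M]$, with the remaining mass at $0$. Then $W_0$ and $W_1$ have mean $1$ and equal first $L$ moments. Moreover,

$$\mathbb E|W_0-1|=2\,\mathbb P(W_0=0)\le0.1,\qquad\mathbb P(W_1\ne0)\le0.05 .$$

For each $i$, draw $m$ independent copies $W^{(j)}$ of $W_i$ and normalize them to obtain $p$. The total variation distance from $p$ to uniform is at most $m^{-1}\sum_j|W^{(j)}-1|$. By Chebyshev's inequality, with probability $1-O(M/m)$ the copies average at least $0.9$ and $p$ has the required property. Define each prior by conditioning on this event.

Put $k=\lfloor mL/(30M)\rfloor$. Before conditioning, draw independent Poisson counts with means $2kW^{(j)}/m\le L/15$. Expand the Poisson probabilities in powers of the mean. The terms of degree at most $L$ cancel, so the two laws of one count differ in total variation by at most

$$\sum_{l>L}\frac{(2L/15)^l}{l!}\le\sum_{l>L}\exp(-l)\le m^{-2}.$$

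The two laws of the count vector therefore differ by at most $1/m$. The total count is at least $k$ with probability $1-o(1)$. In that case a random ordered subsample of size $k$ consists of independent draws from $p$. Conditioning changes each law by $o(1)$, which completes the proof. ∎

**Step 1: The geometry of a set that is not a box.** Put $t_s=\max_{b\in\mathcal B_0}b_s$ for $s\in X$, so that $t\notin\mathcal B_0$. Choose a minimal $I\subseteq X$ with $t\mathbf 1_I\notin\mathcal B_0$. Downward closure gives $|I|\ge2$. Fix $x\in I$, put $Y=I\setminus\{x\}$, and define

$$\mathcal E=\Big\{\Big(e(t_x,b_x),\ \frac1{|Y|}\sum_{y\in Y}e(t_y,b_y)\Big):b\in\mathcal B_0\Big\}.$$

By Lemma B.1, $\mathcal E$ is compact and does not contain $(0,0)$. It meets both axes, because $t\mathbf 1_{\{x\}}$ and $t\mathbf 1_Y$ belong to $\mathcal B_0$. Let $(a_1,0)$ and $(0,a_2)$ be its points on the axes nearest the origin, so that $a_1,a_2>0$. The compact set

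$$\mathcal E'=\{(e_1,e_2)\in\mathcal E:\ e_1/a_1+e_2/a_2\le0.99\}$$

avoids the axes. Hence there is $a_3>0$ with $e_1e_2\ge a_3$ on $\mathcal E'$.

Let $d=7$ for uniform sampling and $d=\lceil\log_AS\rceil$ for adaptive sampling. Put

$$\varepsilon_0=\frac1{10}\min\Big\{\frac{a_1a_2}{400},\frac{a_3}4\Big\},\qquad v=10\varepsilon_0\gamma^{d+6},\qquad u=\frac{4v}{a_1\gamma^{d+3}},\qquad \omega=\frac v{a_2\gamma^3}.$$

Then $u\le1$, $\omega\le1/2$, $\omega u\le v/100$ and $\varepsilon\le v/10$.

**Step 2: The MDP.** Let $m=\lfloor S/4\rfloor$. The trusted states include four states $z,z',+,-$, a set of $m$ decision states, and a tree. The tree has branching at most $A$ and has $\min(m,A^d)$ leaves, all at depth $d$. It needs at most $2m+d+1$ nodes, so these states fit in $\mathcal S$ for $S\ge S_0$.

Unlisted rewards are zero, and unlisted transitions go to the absorbing state $-$.

- The initial distribution has mass $1/2$ at $x$, mass $\omega$ spread uniformly over the decision states, and the rest at $-$.
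- At $x$, action 1 is a gate of strength $t_x$ whose success leads to $z$.
- From $z$, the chain moves to $z'$ or to the root of the tree, with equal probabilities.
- From $z'$, it moves to a uniform $y\in Y$. There, action 1 is a gate of strength $t_y$ whose success leads to $+$. The state $+$ has reward $1$.
- At an internal node of the tree, actions select children deterministically.
- Each of the $K=A\min(m,A^d)\ge256$ leaf-action pairs $i$ has an unknown row $p_i$ on the decision states.
- At a decision state, action 1 leads to $z'$. Every other action has reward $u$.

Playing action 1 at the gates can only raise the value of a policy, so we assume that all policies do so. A stationary policy induces weights $w_i$ on the leaf-action pairs, and a probability $\pi_j$ of action 1 at each decision state $j$. Put

$$\bar p=\sum_iw_ip_i,\qquad\phi=\bar p[\pi],\qquad\psi=\frac1m\sum_j\pi_j .$$

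Let $e_1$ be the success probability at $x$, and $e_2$ the average success probability on $Y$. Summing over paths, the return is

$$v\Big((1-\phi)\frac{e_1}{a_1}+\psi\frac{e_2}{a_2}\Big)+\frac{e_1e_2}4\big(\gamma^4+\gamma^{d+6}\phi\big)+\omega u(1-\psi).\tag{15}$$

This is nondecreasing in $e_1$ and $e_2$, so the robust value is its minimum over $\mathcal E$.

**Step 3: An accurate policy finds a planted row.** In *world $i$*, draw $p_i$ from the second prior of Lemma B.2, and draw all other leaf rows independently from the first. In *world 0*, draw all leaf rows from the first prior.

In world $i$, consider the policy that selects row $i$ and plays action 1 exactly outside the support of $p_i$. It has $\phi=0$ and $\psi\ge0.9$. On $\mathcal E\setminus\mathcal E'$, the first term of (15) is at least $0.89v$. On $\mathcal E'$, the second term is at least $\gamma^4a_3/4\ge v$. So the optimal stationary robust value is at least $0.89v$.

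If a policy has $w_i\le1/4$, then $\bar p$ is within $1/2$ of uniform, and so $\psi-\phi\le1/2$. Averaging (15) at $(a_1,0)$ and $(0,a_2)$ bounds its robust value by

$$\tfrac v2(1+\psi-\phi)+\tfrac v{100}\le0.76v .$$

Its gap exceeds $\varepsilon$. Thus success in world $i$ requires $w_i>1/4$.

**Step 4: Counting samples.** Suppose the learner draws at most $Kk/20$ samples from the leaf rows, with $k$ from Lemma B.2. Choose $i$ uniformly. In world 0, row $i$ receives more than $k$ samples with probability at most $1/20$. Also, $w_i>1/4$ with probability at most $4/K\le1/64$.

Couple worlds $0$ and $i$ so that the learner's randomness and the samples of all other rows agree. By Lemma B.2, we can also make the first $k$ samples of row $i$ agree with probability at least $19/20$. If they agree and row $i$ receives at most $k$ samples in world 0, the two runs coincide.

So the learner succeeds in world $i$ with average probability at most $1/20+1/20+1/64<7/8$. An accurate learner must therefore be allowed more than $Kk/20$ samples from the leaf rows. Under uniform sampling this means $n>k/20$. Under adaptive sampling we have $K=Am$, so $N>Amk/20$. Since $m=\lfloor S/4\rfloor$ and $k\ge c_0m/\log m$, both bounds follow. ∎
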